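# Consistency of Cross-Validated Pruning of a Fixed Tree: Additive Versus Nonadditive Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classification tree is usually pruned by choosing a penalty weight by $V$-fold cross-validation and then pruning again, with that weight, on the whole sample. We study this procedure for two classes, a fixed number of folds, and a fixed, possibly infinite, initial tree such as the dyadic tree. Consider the penalties $\alpha k^\tau/m^\gamma$ with $\tau>0$ and $\gamma\ge0$, where $k$ counts leaves and $m$ counts training points. Exactly one of them is consistent for all distributions whose optimal classifier is not a finite pruning: the additive penalty $\alpha k$ of CART. This holds with no lower bound on the weight, no limit on tree size, and no noise assumption. With a slowly vanishing upper bound on the weight, the additive penalty is consistent for every distribution. Every other penalty in the family, including the square root penalties suggested by risk bounds, is inconsistent for some distribution, with or without such an upper bound.**

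***Index Terms*—Classification trees, consistency, cross-validation, subadditive penalties, tree pruning.**

## I. Introduction

Cross-validated pruning, as introduced in CART [1], returns a tree that has never been tested. The held-out data evaluate trees pruned on subsamples, and only the penalty weight is carried over to the full sample. In this paper we ask when that last step is safe.

The setting is as follows. Let $T$ be a fixed infinite binary tree whose nodes are measurable subsets of the feature space. The root is the whole space, and each node is partitioned by its two children. Nodes may be empty, so finite trees are included. A *pruning* $S$ is a finite subtree containing the root in which every node has zero or two children. Its number of leaves is $|S|$.

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, with $Y\in\{-1,1\}$. We identify $X$ with its path through $T$ and write $\mu(X)=\mathbb E[Y\mid X]$. A labeled pruning $f$ has excess risk
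$$\mathcal E(f)=\mathbb P(f(X)\ne Y)-R^*=\mathbb E\,(-f(X)\mu(X))_+,$$
where $R^*$ is the infimum of the risk over labeled prunings. For the cyclic dyadic partition of a cube, $R^*$ is the Bayes risk. We call the distribution *parametric* if some labeled pruning has $\mathcal E=0$, and *nonparametric* otherwise.

Given $m$ training points, let $Z(t)$ be the sum of the labels in node $t$. The node is labeled by the sign of $Z(t)$. If $Z(t)=0$, it inherits the label of its parent, or $+1$ at the root. Let $\rho(S)$ be the resulting training error rate. We prune by taking the smallest minimizer of
$$\rho(S)+\alpha\,|S|^\tau/m^\gamma, \tag{1}$$
with remaining ties broken by a fixed enumeration. The weight $\alpha=\infty$ gives the root. The trees obtained as $\alpha$ varies form the *family of prunings*. Their sizes decrease with $\alpha$, and each is selected on an interval of weights.

Fix $V\ge2$ and divide the sample into $V$ blocks whose sizes differ by at most one. Let $S(\alpha)$ be the tree pruned on the whole sample, and $U_v(\alpha)$ the *fold tree* pruned without block $v$. Let $CV(\alpha)$ be the average over $v$ of the error rate of $U_v(\alpha)$ on block $v$. Given a set $\mathcal A$ of candidates, the procedure returns $S(\hat\alpha)$, where $\hat\alpha\in\mathcal A$ is any measurable choice with
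$$CV(\hat\alpha)\le\inf_{\alpha\in\mathcal A}CV(\alpha)+n^{-1/2}. \tag{2}$$
This covers both exact minimization and the one-standard-error rule. We consider two kinds of candidate sets.

1) In a *path rule*, $\mathcal A$ meets the interval of every member of the full-sample family. One example is $\mathcal A=[0,\infty]$. Another is the *midpoint rule* of CART, which takes the geometric mean of the endpoints of each interval, and $\infty$ for the root.
2) In a *capped rule*, $\mathcal A=[0,a_n]$ for a deterministic $a_n>0$.

A rule is *consistent* if $\mathcal E(S(\hat\alpha))\to0$ in probability.

### A. Motivation

CART uses $(\tau,\gamma)=(1,0)$, whereas distribution-free risk bounds lead to $\tau=\gamma=1/2$ up to logarithms [2]–[4]. This discrepancy prompted Scott [5] to study subadditive penalties, which include (1) for $\tau\le1$. He proved that their families are subsets of the additive family, and hence are nested. He questioned whether additivity has any justification beyond computation, and left open whether the smaller families might do better under cross-validation.

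Containment of families does not settle this. The shape of the penalty also determines which full-sample tree is paired with which fold trees. Near the weight at which overfitting begins, an arbitrarily small change in the pairing can change the risk by a constant.

Existing analyses avoid this issue. Some prescribe a sufficiently large penalty [2]–[4], [6], [7], and others select from the family with an independent test sample [8], [9]. General oracle inequalities for cross-validation apply to the fold estimators or their aggregates, and reach the refitted estimator only with additional control of its stability [10], [11]. The closest work we know is that of Chaudhuri and Chatterjee [12] on regression with dyadic CART. They choose the final weight to match an estimator assembled from the folds, and they leave the traditional rule for future research. We know of no earlier consistency theorem for the traditional rule for pruning classification trees.

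### B. Overview

Section II states the main results. Among the penalties (1) with $\tau>0$ and $\gamma\ge0$, the choice made in CART is the only one for which path rules are consistent for all nonparametric distributions. Section III proves the main tool, a lemma on pruning with random weights whose constants do not depend on the tree. Section IV applies it to the additive penalty. Section V constructs counterexamples for the other penalties, and Section VI concludes.

We use the inequalities of Hoeffding, Efron–Stein and Harris, and the bounded differences inequality, as given in [13]. Harris's inequality says that increasing events of independent variables are positively correlated.

## II. Cross-Validation With Size-Based Penalties

### A. Main Results

*Theorem 1:* Fix $T$ and $V\ge2$, and let $(\tau,\gamma)=(1,0)$.

1) Every path rule is consistent for every nonparametric distribution.
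2) The midpoint rule is also consistent for every parametric distribution with $\mu(X)\ne0$ almost surely.
3) A capped rule with $a_n\to0$ and $na_n\to\infty$ is consistent for every distribution.

In particular, on a fixed tree, the rule of [1] is consistent whenever the optimal classifier is almost surely unique. The condition in part 2 cannot be dropped (Section IV-D).

Write $\bar{\mathcal E}(\alpha)=V^{-1}\sum_v\mathcal E(U_v(\alpha))$.

*Theorem 2:* Let $T$ be the dyadic tree on $[0,1)$. Fix $V\ge2$, a sequence $a_n>0$, and $\tau>0$, $\gamma\ge0$ with $(\tau,\gamma)\ne(1,0)$. There are a nonparametric distribution, a constant $h>0$, and sample sizes $n_j\to\infty$ with the following property. For every path rule, and every capped rule with cap $a_n$, along $n_j$ we have
$$\bar{\mathcal E}(\hat\alpha)\to0\ \text{ in probability},\qquad \mathbb P\big(\mathcal E(S(\hat\alpha))\ge h/100\big)\to1.$$

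Thus cross-validation finds a good weight for the folds, and the failure occurs in the refit.

### B. The Fold Trees

The fold trees themselves are covered by standard arguments.

*Lemma 1:* For every penalty (1) and every rule,
$$\bar{\mathcal E}(\hat\alpha)\le\inf_{\alpha\in\mathcal A}\bar{\mathcal E}(\alpha)+O_P\big(\sqrt{(\log n)/n}\big).$$

*Proof:* Distinct members of a family have distinct training errors, so there are at most $n+1$ of them. Condition on the training set of each fold, apply Hoeffding's inequality to each member, and use (2). ∎

Let $\omega(\alpha)=\min_f\{\mathcal E(f)+\alpha|f|\}$, the minimum being over labeled prunings. This function is nondecreasing and tends to zero as $\alpha\to0$.

*Lemma 2:* Let $(\tau,\gamma)=(1,0)$ and $na_n\to\infty$. Uniformly over $a_n\le\alpha<\infty$,
$$\mathcal E(S(\alpha))+\alpha|S(\alpha)|\le\omega(\alpha)+o_P(1).$$
The same holds for each $U_v(\alpha)$.

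*Proof:* Comparison with the root shows that the empirical and population minimizers have at most $1+1/a_n=o(n)$ leaves. At most $8^k$ labeled prunings have $k$ or fewer leaves. Apply Hoeffding's inequality and a union bound. ∎

## III. Pruning With Random Weights

Every branch of $S(\alpha)$ pays for its leaves on the full sample. On a random subsample it does so only in expectation, possibly with no margin. To retain a deep node, the subsample must pass a test at each of its ancestors, and the number of these tests is unbounded. We show that most points nevertheless pass all their tests with probability bounded away from zero.

Consider a finite rooted binary tree with real node weights $g_a$ and $N\ge1$ *items*, each attached to a leaf. Let $N_a$ be the number of items at or below node $a$. The items carry independent Bernoulli variables $B_i$. At a leaf $a$, put
$$W_a=g_a+\sum_{i\text{ at }a}B_i,\qquad G_a=(W_a)_+.$$
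At a node $a$ with children $a'$ and $a''$, put
$$W_a=g_a+W_{a'}+W_{a''},\qquad G_a=(g_a+G_{a'}+G_{a''})_+.$$
Thus $W_a$ is the value of the whole branch, and $G_a$ is its value after optimal pruning.

*Lemma 3:* For $p\in(0,1/2]$ and $\varepsilon\in(0,1)$ there is $c(p,\varepsilon)>0$ with the following property. Suppose that $p\le\mathbb EB_i\le1-p$ for all $i$ and
$$\mathbb EW_a\ge-\tfrac p2\sqrt{N_a}\quad\text{for all }a. \tag{3}$$
Say that item $i$ *survives* if $G_{\rm root}\ge\frac p2\sqrt N$ and $G_a>0$ at every node on the path from the root to the leaf of $i$. Then all but at most $\varepsilon N$ items have survival probability at least $c(p,\varepsilon)$.

*Proof:* The idea is that cutting off a branch adds value to its ancestors. Likely cuts at one scale therefore make cuts at much larger scales unlikely.

Put $K_a=G_a-W_a$, $\bar K_a=\mathbb EK_a$, and $\xi_a=W_a-\mathbb EW_a$. We have
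$$K_a\ge0,\qquad K_a\ge K_{a'}+K_{a''}. \tag{4}$$
For an item $i$ below $a$, changing $B_i$ from 0 to 1 increases $G_a$ by some $\Delta_{a,i}\in[0,1]$ and decreases $K_a$ by $1-\Delta_{a,i}$. The Efron–Stein inequality gives
$$\operatorname{Var}K_a\le N_a/4. \tag{5}$$

From now on consider only nodes with $N_a\ge1$. Let $\eta=(p\varepsilon/8)^2$. Call $a$ *low* if $\bar K_a\le\eta\sqrt{N_a}$, and *upper* if neither $a$ nor any ancestor is low. The path of an item consists of upper nodes, followed by a part starting at a maximal low node. Either part may be empty.

*Step 1: Below a maximal low node.* For such a node $a$, we have $\mathbb EK_a^2\le N_a$ by (5), and $\mathbb E\xi_a^4\le N_a^2$. Two applications of Cauchy–Schwarz give
$$\sum_{i\text{ below }a}\operatorname{Var}(B_i)\,\mathbb E(1-\Delta_{a,i})=-\mathbb E[K_a\xi_a]\le\bar K_a^{1/2}(\mathbb EK_a^2)^{1/4}(\mathbb E\xi_a^4)^{1/4}\le\sqrt\eta\,N_a.$$
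Since $\operatorname{Var}B_i\ge p/2$, at most $\varepsilon N_a/2$ of these items have $\mathbb E\Delta_{a,i}<1/2$.

For any other item, the event $\{B_i=1,\ \Delta_{a,i}>0\}$ has probability at least $p/2$, because $\Delta_{a,i}$ does not depend on $B_i$. On this event $G$ is positive on the whole path from $a$ to the leaf of $i$. Indeed, a zero on that path would remain zero with $B_i=0$, forcing $\Delta_{a,i}=0$.

*Step 2: One scale.* For an item $i$ and an integer $j\ge0$, let *segment* $(i,j)$ consist of the upper nodes on its path with $2^j\le N_a<2^{j+1}$. Suppose it is nonempty, with lowest node $b$. Let $q_{ij}$ be the probability that $G$ vanishes somewhere on it, and put $y_{ij}=\bar K_b/\sqrt{N_b}$. We claim that, for some $c_0=c_0(p)>0$,
$$q_{ij}\le1-c_0,\qquad q_{ij}\le16/y_{ij}^2. \tag{6}$$

For the first bound, it suffices by (3) to have $\xi_a\ge p\sqrt{N_a}$ throughout the segment with probability at least $c_0$. If $N_b$ exceeds a constant $N_0(p)$, the Berry–Esseen theorem bounds $\mathbb P(\xi_b\ge3\sqrt{N_b})$ below. Independently, Kolmogorov's inequality gives $\max_a|\xi_a-\xi_b|\le\sqrt{N_b}$ with probability at least $3/4$. If $N_b\le N_0$, require instead that all of the fewer than $2N_0$ relevant variables equal 1. The same argument applied to the root alone gives
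$$\mathbb P\big(G_{\rm root}\ge\tfrac p2\sqrt N\big)\ge c_0. \tag{7}$$

For the second bound, we may assume $y=y_{ij}\ge4$. If $G_a=0$ on the segment, then
$$K_b\le K_a=-W_a\le\sqrt{N_b}+|\xi_a|.$$
Hence either $K_b\le\bar K_b/2$ or $\max_a|\xi_a|\ge y\sqrt{N_b}/4$. By (5) and Kolmogorov's inequality, these events have probabilities at most $1/y^2$ and $8/y^2$. This proves (6).

*Step 3: Counting scales.* We show that for $z\ge1$,
$$\#\{(i,j):y_{ij}\le z\}\le4N\log_2(4z/\eta). \tag{8}$$
The argument is of the kind used for Carleson packing conditions in dyadic harmonic analysis.

Fix $j$. Among the upper nodes $b$ with $2^j\le N_b<2^{j+1}$ and $\bar K_b\le z\sqrt{N_b}$, take the maximal ones. Their branches are disjoint and contain every item counted at scale $j$.

Fix such a $b$ and put $r=(\eta/2z)^2N_b$. For an item $i$ below $b$, let $\pi(i)$ be the lowest upper node on its path. If $N_{\pi(i)}\le r$, then
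$$\bar K_{\pi(i)}>\eta\sqrt{N_{\pi(i)}}\ge\eta N_{\pi(i)}/\sqrt r.$$
Sum over the maximal nodes among these $\pi(i)$ and use (4). The number of items below $b$ with $N_{\pi(i)}\le r$ is then at most $\sqrt r\,\bar K_b/\eta\le N_b/2$. So at least half the items below $b$ satisfy
$$(\eta/2z)^2\,2^j<N_{\pi(i)}<2^{j+1}.$$
A given item satisfies this for at most $2\log_2(4z/\eta)$ values of $j$. Summing over $b$ and $j$ proves (8).

*Step 4: Combining scales.* Group the segments according to whether $y_{ij}\le1$ or $2^{\ell-1}<y_{ij}\le2^\ell$ for some $\ell\ge1$. By (6) and (8),
$$\sum_{i,j}q_{ij}\le\sum_{\ell\ge0}64\cdot4^{-\ell}\cdot4N\log_2(2^{\ell+2}/\eta)=CN,$$
where $C$ depends only on $\eta$. At most $\varepsilon N/2$ items have $\sum_jq_{ij}>2C/\varepsilon$. Exclude these and the items excluded in Step 1.

Every $G_a$ is nondecreasing in the $B_i$, and (6) implies $1-q_{ij}\ge e^{-q_{ij}/c_0}$. By Harris's inequality, Step 1 and (7), each remaining item survives with probability at least
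$$(p/2)\,c_0\,e^{-2C/(\varepsilon c_0)}.\qquad∎$$

## IV. Additive Penalties

In this section $(\tau,\gamma)=(1,0)$. The central fact is that if the full-sample tree is bad at a small weight, then a subsample tree is also bad at the same weight.

*Theorem 3:* Let $U(\alpha)$ be pruned on a fixed subset of $m$ of the $n$ points, where $m/n\to\theta\in(0,1)$. For every $\varepsilon>0$ there is $\delta=\delta(\theta,\varepsilon)>0$ with the following property. For every tree and distribution there is $\alpha_0>0$ such that
$$\limsup_{n\to\infty}\mathbb P\big(\exists\,\alpha\in[0,\alpha_0]:\ \mathcal E(S(\alpha))>\varepsilon,\ \mathcal E(U(\alpha))<\delta\big)\le\varepsilon.$$

### A. Where the Errors Occur

Write $P(t)=\mathbb P(X\in t)$ and $\mu_t=\mathbb E[Y\mid X\in t]$. Fix $\varepsilon\in(0,1)$, $\zeta>0$ and a depth $J$, and put $M=192/\varepsilon^4$. For a node $Q$ of depth $J$, let $s=s(Q)$ be the sign of $\mu_Q$, taken as $+1$ if this is zero or undefined. A descendant $t$ of $Q$ is *bad* if it contains at most $M/\varepsilon$ sample points and
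$$P(Q)\le\zeta,\qquad s\mu_t\ge\varepsilon/2,\qquad sZ(t)<0,\qquad \varepsilon/n\le P(t)\le M/n.$$

*Lemma 4:* Let $J$ be sufficiently large and put $\alpha_0=\varepsilon2^{-J}$. With probability at least $1-\varepsilon-o(1)$, every $S(\alpha)$ with $\alpha\le\alpha_0$ and $\mathcal E(S(\alpha))>10\varepsilon$ contains at least $\varepsilon n/M$ disjoint bad nodes.

*Proof:* Let $Q(x)$ be the depth-$J$ node containing $x$. Let $\mathcal G$ be the set of $x$ such that $|\mu_t-\mu(x)|\le\varepsilon/2$ for every node $t\ni x$ of depth at least $J$. By martingale convergence, for large $J$,
$$P(\mathcal G^c)\le\varepsilon,\qquad\mathbb E|\mu(X)-\mu_{Q(X)}|\le\varepsilon.$$
The union of the depth-$J$ nodes with mass above $\zeta$ decreases, as $J$ grows, to a set of atoms of mass at least $\zeta$. Take $J$ so large that this union, with those atoms removed, has mass at most $\varepsilon$.

The leaves of $S(\alpha)$ of depth at most $J$ contribute at most $3\varepsilon$ to its excess risk, with probability tending to one. To see this, expand them to depth $J$ and use the labels $s(Q)$. This adds at most $\varepsilon$ to the penalty, and the new labels have excess risk at most $\varepsilon$. The law of large numbers applies uniformly, since only finitely many sets are involved.

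Let $A=\{x\in\mathcal G:|\mu(x)|\ge\varepsilon\}$. Its complement contributes at most $2\varepsilon$. For $x\in A$, the optimal label is $s=s(Q(x))$, and $s\mu_t\ge\varepsilon/2$ for every $t\ni x$ of depth at least $J$. Call $x\in A$ *exceptional* if one of these nodes has $P(t)>M/n$ and $sZ(t)\le0$.

Along a decreasing chain of events, the ratio of the sample count to its mean is a martingale. If all the means are at least $M'$, its maximal deviation from 1 exceeds $u$ with probability at most $1/(M'u^2)$. Apply this with $u=\varepsilon/8$ to the chains $\{X\in t\}$ and $\{X\in t,Y=s\}$, taking $M'=M$ and $M/2$. Except with probability $192/(M\varepsilon^2)=\varepsilon^2$, all the nodes in question satisfy
$$sZ(t)\ge nP(t)\big[(1+\varepsilon/2)(1-u)-(1+u)\big]>0.$$
By Fubini's theorem and Markov's inequality, the exceptional points have mass at most $\varepsilon$ with probability at least $1-\varepsilon$.

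If $\mathcal E(S(\alpha))>10\varepsilon$, there remains a set of mass above $4\varepsilon$ of misclassified, nonexceptional points of $A$ in leaves deeper than $J$. For large $n$, almost every such $x$ has $P(Q(x))>M/n$ and hence $sZ(Q(x))>0$. Its label therefore comes from a node $t$ of $S(\alpha)$ below $Q(x)$ with $sZ(t)<0$. Necessarily $P(t)\le M/n$.

Take the maximal nodes among these $t$. They are disjoint, and each contains a sample point. Discard those with $P(t)<\varepsilon/n$, those with more than $M/\varepsilon$ sample points, and those with $P(Q)>\zeta$. Once $M/n<\zeta$, each group has total mass at most $\varepsilon$. The rest are bad and have total mass above $\varepsilon$, so there are at least $\varepsilon n/M$ of them. ∎

### B. Proof of Theorem 3

It suffices to bound the probability by $3\varepsilon+o(1)$ when the threshold for $\mathcal E(S(\alpha))$ is $10\varepsilon$, with $\varepsilon\in(0,1)$. Using the function $c$ of Lemma 3, set
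$$p=\tfrac12\min(\theta,1-\theta),\qquad c_1=c\big(p,\tfrac{\varepsilon}{2M}\big)\,p^{M/\varepsilon},\qquad c_2=\frac{c_1\varepsilon}{3M},$$
$$\delta=c_2\varepsilon^2/4,\qquad\zeta=\frac\varepsilon8\min(p^2,c_2^2).$$
Then choose $J$ and $\alpha_0$ by Lemma 4. Condition on a full sample for which the conclusion of that lemma holds, and for which each depth-$J$ node of mass at most $\zeta$ has at most $2\zeta n$ points.

*Reduction to one weight.* Let $S^*$ be the smallest member of the full-sample family containing at least $\varepsilon n/M$ disjoint bad nodes, and fix such a collection. If there is no such member, there is nothing to prove. Let $\alpha^*$ be the right endpoint of the interval of $S^*$. It suffices to show that $\mathcal E(U(\alpha))\ge\delta$ for all $\alpha\le\alpha^*$.

By continuity, $S^*$ still minimizes (1) at $\alpha^*$. Comparison with the root gives $\alpha^*(|S^*|-1)\le1/2$. Hence $\lambda:=m\alpha^*\le M/\varepsilon$ for large $n$.

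*The subsample.* By exchangeability, we may form the subsample $D$ by giving the points independent uniform marks $u_i\in[0,1]$ and retaining the $m$ smallest. Let $\nu=(\varepsilon n)^{-1/2}$. By Chebyshev's inequality, with probability at least $1-\varepsilon/2$,
$$\{i:u_i\le m/n-\nu\}\subseteq D\subseteq\{i:u_i\le m/n+\nu\}. \tag{9}$$
With $s=s(Q(X_i))$, define independent variables
$$B_i=\begin{cases}\mathbb I\{u_i\le m/n-\nu\},&Y_i=-s,\\ \mathbb I\{u_i>m/n+\nu\},&Y_i=s.\end{cases}$$
Their means lie in $[p,1-p]$ for large $n$. On (9),
$$-sY_i\,\mathbb I\{i\in D\}\ge B_i-\mathbb I\{Y_i=s\}. \tag{10}$$
The right side of (10) has mean $-sY_i\,m/n-\nu$.

*Applying Lemma 3.* Let $Q$ be a depth-$J$ node containing one of our bad nodes, and consider the branch of $S^*$ at $Q$. Its items are the sample points in leaves $t$ with $sZ(t)<0$. Give each internal node weight $-\lambda$. Give each leaf weight equal to minus its number of items labeled $s$.

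For a node $a$ of this branch, let $k_a$ be the number of leaves of $S^*$ at or below $a$. Then
$$\mathbb EW_a=\frac mn\Big[\sum_{\text{items }i\text{ below }a}(-sY_i)-n\alpha^*(k_a-1)\Big]-\nu N_a.$$
The sum is the number of errors that $S^*$ saves in $a$ over the constant label $s$. The bracket is therefore nonnegative, by optimality of $S^*$. This is where both $\tau=1$ and $\gamma=0$ are essential. Moreover,
$$\nu N_a\le\sqrt{2\zeta/\varepsilon}\,\sqrt{N_a}\le\tfrac p2\sqrt{N_a},$$
so (3) holds.

Apply Lemma 3, with $\varepsilon/(2M)$ in place of $\varepsilon$, in every such $Q$. At most $\varepsilon n/(2M)$ items are excluded in total. Each bad node contains an item, so at least $\varepsilon n/(2M)$ of our bad nodes contain an item that is not excluded. Choose one in each. Now discard every $Q$ with fewer than $\sqrt n$ items. This loses at most $2^J\sqrt n$ bad nodes and leaves at least $\varepsilon n/(3M)$.

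Call a remaining bad node *successful* if its chosen item survives and $B_i=1$ for all sample points in the node. By Harris's inequality, this has probability at least $c_1$. The number of successful nodes thus has mean at least $c_2n$.

The contributions of different $Q$ are independent and bounded by $N_Q\le2\zeta n$, so the variance is at most $2\zeta n^2$. With probability at least $1-8\zeta/c_2^2\ge1-\varepsilon$, there are at least $c_2n/2$ successful nodes.

*Successful nodes are misclassified.* Assume (9). Fix $\alpha\le\alpha^*$ and a successful node $t$ below $Q$, and let $s=s(Q)$. For any node $a$, let $\Gamma_a$ be the maximum, over labeled prunings of the branch of $T$ at $a$, of
$$(\text{errors on }D\text{ saved over the constant label }s)-m\alpha\cdot(\text{number of splits}).$$
By (10), the inequality $m\alpha\le\lambda$, and induction from the leaves, $\Gamma_a\ge G_a$ throughout the branch of $S^*$ at $Q$. Hence $\Gamma_a>0$ on the path from $Q$ to $t$. For an ancestor $a$ of $Q$ and large $n$,
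$$\Gamma_a\ge G_Q-J\lambda\ge\tfrac p2n^{1/4}-JM/\varepsilon>0.$$
So no node on the path from the root to $t$ is a leaf of $U(\alpha)$ labeled $s$.

The node $t$ contains points of $D$, and all of them have label $-s$. Hence $U(\alpha)$ does not split $t$, and must predict $-s$ on all of $t$. This contributes at least $P(t)\,s\mu_t\ge\varepsilon^2/(2n)$ to its excess risk. Summing over successful nodes gives $\mathcal E(U(\alpha))\ge\delta$, simultaneously for all $\alpha\le\alpha^*$. The excluded events have total probability at most $3\varepsilon+o(1)$. ∎

### C. Proof of Theorem 1

We apply Theorem 3 to $U_1$, with $\theta=1-1/V$. In particular, a rule is consistent if $\hat\alpha\to0$ and $\bar{\mathcal E}(\hat\alpha)\to0$ in probability. Part 3 follows at once from Lemmas 1 and 2.

*Part 1.* For $b>0$, let $e(b)$ be the least excess risk of a labeled pruning with at most $1+1/b$ leaves. It is positive because the distribution is nonparametric. Given $b$, choose $0<a<b'<b$ with $\omega(b')<e(b)$ and $\omega(a)<e(b')$.

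By Lemma 2, with probability tending to one, $S(b')$ differs from both $S(a)$ and $S(b)$. Its interval then lies in $[a,b]$, so $\mathcal A$ meets $[a,b]$. Lemmas 1 and 2 give $\bar{\mathcal E}(\hat\alpha)\le\omega(b)+o_P(1)$. Since $b$ is arbitrary, $\bar{\mathcal E}(\hat\alpha)\to0$. Finally, $\hat\alpha\ge b$ implies $\bar{\mathcal E}(\hat\alpha)\ge e(b)$, so $\hat\alpha\to0$.

*Part 2.* Let $S^\circ$ be the pruning that splits exactly the nodes on which $\operatorname{sign}\mu$ is not almost surely constant. It is finite and is contained in every tree of zero excess risk.

Fix $k\ge|S^\circ|$. With probability tending to one, every node of positive mass and depth at most $k$ inside a leaf of $S^\circ$ has a strictly correct majority, in all $V+1$ training sets. On this event, any family member with at most $k$ leaves and zero excess risk equals $S^\circ$.

Since $\omega(\alpha)\le\alpha|S^\circ|$, Lemma 2 shows that $S(\alpha)=S^\circ$ with probability tending to one, for each sufficiently small fixed $\alpha>0$. The endpoints $\alpha_-<\alpha_+$ of its interval therefore satisfy $\alpha_-\to0$ in probability, with $\alpha_+$ bounded away from zero.

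We claim that the candidate $\alpha'$ for $S^\circ$ has $\bar{\mathcal E}(\alpha')\to0$. This is clear if $S^\circ$ is the root. Otherwise $\alpha_+\le1/2$, and $\alpha'=\sqrt{\alpha_-\alpha_+}\to0$.

Suppose that $U=U_v(\alpha')$ has excess risk above $10\varepsilon$. Apply Lemma 4 to its training set of size $m$, with $\zeta=1$ and $J$ at least the depth of $S^\circ$. Outside an event of probability $\varepsilon+o(1)$, the tree $U$ contains at least $\varepsilon m/M$ disjoint bad nodes. Each avoids block $v$ with probability at least $(1-M/m)^{n-m}$, which is bounded away from zero. Apply the bounded differences inequality, with a union bound over the at most $n+1$ members of the fold family. With probability tending to one, at least $c'n$ of these nodes avoid the block, where $c'>0$ is a constant.

Reversing the optimal label on these nodes shows that the full-sample errors satisfy $\rho(U\cup S^\circ)\le\rho(S^\circ)-c'$. Optimality of $S^\circ$ at $\alpha_-$ gives $\alpha_-(|U|-1)\ge c'$. Also $\alpha'(|U|-1)\le1/2$. Hence $\alpha_->0$ and $\alpha_-\ge2c'\alpha'$, so that $\alpha_-\ge4c'^2\alpha_+$. This has vanishing probability, which proves the claim.

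By Lemma 1, $\bar{\mathcal E}(\hat\alpha)\to0$. Theorem 3 handles the event $\hat\alpha\le\alpha_0$. On its complement the fold trees have bounded size, so with probability tending to one they all equal $S^\circ$.

For any fixed labeling, the full-sample error is a convex combination of the $V$ training errors, with weights proportional to the training sizes. Hence the full criterion (1) is at least that combination of the fold criteria, with equality at $S^\circ$. Every minimizer of the full criterion therefore minimizes each fold criterion, and $S(\hat\alpha)=S^\circ$. ∎

### D. The Excluded Case

The following example shows why part 2 needs its hypothesis. Split the first child of the root into an atom $z$ and a second node, and split that node into atoms $b$ and $b'$. Their masses are $1/8$, $1/4$ and $1/8$, and $\mu$ equals $0$, $+1$ and $-1$ on them. The second child of the root is a copy with labels negated.

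With probability tending to one, the two splits under the first child lower the training error by
$$g_1=\frac{\#\{i:X_i\in b'\}-Z(z)/2}{m}+\left|\frac{Z(z)}{2m}\right|,$$
and they are pruned together at $\alpha=g_1/2$. Define $g_2$ likewise. Both gains tend to $1/8$, and the split at the root persists until $\alpha$ is near $1/8$.

Suppose the two full-sample gains differ, and that in every fold both gains exceed their maximum. Then the full family has a four-leaf member whose midpoint candidate gives six-leaf trees in all folds. Its score equals that of the six-leaf member. A rule that prefers smaller trees in a tie returns a tree with $\mathcal E\ge1/8$.

For $V$ dividing $n$, this event is an open cone in the $4V$ centered block means that determine the gains. These means have a nondegenerate Gaussian limit after scaling. The cone is nonempty: take the centered linear terms to be zero, take the block means inside each absolute value to be nonzero with sum zero, and perturb slightly. The probability of failure therefore does not vanish.

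## V. Nonadditive and Rescaled Penalties

We now prove Theorem 2. The distribution has a faint signal, the *bait*, which draws the weight close to the point where a noisy region, the *trap*, is overfitted. A third region, the *ballast*, has no excess risk but makes the tree size depend on the sample size. When $\tau\ne1$, this changes the marginal price of a leaf. Notation in this section is local, except that $\theta=1-1/V$.

### A. The Distribution

The positive constants $r,\eta,\varepsilon$ will be fixed below, with $\eta<1/4$ and $h:=4r\eta<1/4$. We describe $X$ by its binary digits. The first two digits select one of three regions.

- The ballast has mass $1/2$, and $Y$ is a fair sign there.
- The trap has mass $h$, and $\mathbb P(Y=-1\mid X)=1/4$ there.
- The third region consists of atoms with deterministic labels.

In the ballast and the trap, later digits are independent. Each is either *free* (a fair bit) or *forced* to be zero.

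The construction proceeds in stages. At stage $j$, let $d$ be the largest depth used so far. Choose a power of two $n=n_j$ with $\log_2n\ge2^d+j+n_{j-1}$, starting from a large $n_1$. Choose an integer $L\ge n^3$ and put $\Lambda=nL$.

1) In the ballast, append free digits until there are $n/4$ cells of mass $2/n$. Then append $L$ forced digits and $3\log_2n$ free digits.
2) The trap currently has $q$ cells of positive mass, where $q\le\log_2n$ and $q\to\infty$ with $j$. Append $\lceil\eta\Lambda/q\rceil$ forced digits and $3\log_2n$ free digits.
3) In disjoint unused nodes of the third region, of depth $O(j)$, place $j^2+1$ *pairs*. A pair consists of two atoms with equal mass $u$ and opposite labels, which share $\lceil u\Lambda/y\rceil$ further digits and then separate. The bait is the pair with $u=n^{-1/4}$ and $y=r(1+\varepsilon)$. The other pairs are *markers*, with $u=n^{-1/3}$ and $y=i/j$ for $1\le i\le j^2$.

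The mass left over after all stages goes to one further atom labeled $+1$. There are infinitely many pairs, so the distribution is nonparametric. From now on $n=n_j$ and $j\to\infty$.

A *gate* is a stage-$j$ run of forced digits below one cell, or the shared run of a stage-$j$ pair. Its length $\ell$ satisfies $L\le\ell=o(\Lambda)$, and $\ell/L\to\infty$ outside the ballast. The gates of the pairs have total length $o(\Lambda)$. If a training set of size $m$ has $N_+$ positive and $N_-$ negative points in a gate, its *yield* is
$$\frac{\min(N_+,N_-)}{m}\cdot\frac\Lambda\ell.$$

Put $p_i(u)=\mathbb P(\mathrm{Poisson}(u)\ge i)^2$. With probability tending to one, the following hold in all $V+1$ training sets.

- **E1.** Later pairs contain no points. Earlier atoms and the leftover atom each contain a point. The free digits through stage $j$ separate all points in the ballast and trap.
- **E2.** Each trap gate has majority $+1$ and yield $r+o(1)$. Each stage-$j$ pair has yield $y(1+o(1))$, uniformly.
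- **E3.** For $i=1,2$, there are $(n/4)(p_i(m/n)+o(1))$ ballast gates with $\min(N_+,N_-)\ge i$.
- **E4.** In the full sample, consider the trap nodes in the stage-$j$ free run with mass in $[1/n,2/n)$. At least $1/50$ of them contain a negative point and no positive point, and have a sibling containing a positive point.

E1 and E2 follow from Chebyshev's inequality and union bounds. E3 and E4 follow from the Poisson limit and the bounded differences inequality. For E4, note that $e^{-3/2}(1-e^{-1/4})(1-e^{-3/4})>1/50$. We work on these events.

### B. Optimal Prunings

A smallest minimizer splits only nodes containing both labels. It therefore has $O(n\log n)=o(L)$ splits outside the gates. It contains all the splits of a gate or none, and we call the gate *open* or *closed* accordingly. A ballast gate is *mixed* if it contains both labels, in which case its yield is at least $n/m$.

Write $x=|S|/\Lambda$ for the scaled size of the tree under consideration. Then
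$$x=\frac{\#\text{ open ballast gates}}n+\eta\cdot\frac{\#\text{ open trap gates}}q+o(1)\le1.$$
Put $x_0=p_1(\theta)/4$, and reparameterize the weight by
$$w=\alpha\tau\Lambda^\tau x_0^{\tau-1}/(\theta n)^\gamma.$$
We take $L$ so large that $w\le r(1+\varepsilon)$ implies $\alpha\le a_n$. The derivative of the penalty with respect to $x$ is
$$\sigma(x)=\begin{cases}(1+o(1))\,w\,(x/x_0)^{\tau-1}&\text{in a fold},\\ \theta^\gamma\,w\,(x/x_0)^{\tau-1}&\text{in the full sample}.\end{cases}$$

Consider a gate of length $\ell$ and yield $y$. Opening it and fitting all its points adds $\ell+o(L)$ leaves and lowers $\rho$ by at least $y\ell/\Lambda$. Closing it removes $\ell+o(L)$ leaves and raises $\rho$ by at most $y\ell/\Lambda$. Optimal trees consequently have three properties.

- **F1.** If $x$ is bounded away from zero, open gates have yield at least $(1-o(1))\sigma(x)$, and closed gates have yield at most $(1+o(1))\sigma(x)$. For $\tau>1$ and any $x$, convexity gives the latter bound with $\sigma(x')$, whenever $x'>0$ is a constant and $x\le x'+o(1)$.
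- **F2.** If the bait or a trap gate is open, only $o(n)$ ballast gates whose yield is greater by a fixed margin are closed. Otherwise we could replace it by $\lfloor\ell/L\rfloor-1$ of them, lowering both size and error. Likewise, if a trap gate is closed, only $o(n)$ ballast gates whose yield is smaller by a fixed margin are open. Otherwise it could replace $\lceil\ell/L\rceil+1$ of them.
- **F3.** If $x$ is bounded away from zero and $\sigma(x)$ is bounded, no refinement by $O(n\log n)$ leaves lowers the training error, since its penalty would be $o(1/n)$.

*Lemma 5:* The constants $r,\eta,\varepsilon$ can be chosen so that the following hold for every fixed compact interval $I\subset(r\sqrt{1+\varepsilon},\,r(1+\varepsilon))$ and all large $j$.

1) For $w\in I$, every fold tree has the bait open and all trap gates closed.
2) For every $w$, if some fold tree has the bait open, then the full-sample tree has all trap gates open.

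*Proof:* *Case $\tau\le1$.* Put $x_1=p_1(1)/4>x_0$ and $\kappa=\theta^\gamma(x_1/x_0)^{\tau-1}$. Since $(\tau,\gamma)\ne(1,0)$, we have $\kappa<1$. Take $r=\tau x_0/10$, and choose $\varepsilon<1$ and $\eta$ small enough that
$$\kappa(1+\varepsilon)^2<1,\qquad(1+\eta/x_0)^{1-\tau}<\sqrt{1+\varepsilon}.$$

Let $w\le r(1+\varepsilon)^2\le4r$. In every training set, some tree with $x\le1$ makes no errors. The optimal tree therefore has $\rho\le\sigma(1)/\tau\le x_0/2$. At most $nx_0/2$ mixed gates are closed, so $x\ge x_0/3$ and $\sigma(x)\le13r<1$. By F1, all mixed gates are in fact open.

In a fold it follows that $x_0-o(1)\le x\le x_0+\eta+o(1)$, and hence
$$w/\sqrt{1+\varepsilon}\le\sigma(x)\le(1+o(1))w.$$
With F1, this proves part 1. In the full sample $x\ge x_1-o(1)$, so $\sigma(x)\le(1+o(1))\kappa w$.

At $w=r(1+\varepsilon)^2$, these bounds show that the bait is closed in every fold and that all trap gates are open in the full sample. The families are nested for $\tau\le1$ [5, Theorems 1 and 2]. The first statement thus persists for larger $w$, and the second for smaller $w$. This proves part 2.

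*Case $\tau>1$.* Take $r\in(1,1/\theta)$ and put $x_1=p_2(1)/4+\eta$. Since $p_2(1)<0.07$ and $p_1(\theta)\ge p_1(1/2)>0.15$, we may choose $\eta$ and $\varepsilon$ small enough that
$$r(1+\varepsilon)<1/\theta,\qquad(1+\varepsilon)(x_1/x_0)^{\tau-1}<1.$$
By F2, a fold tree with the bait or a trap gate open has $x\ge x_0-o(1)$, and so $\sigma(x)\ge(1-o(1))w$.

For $w\in I$, F1 therefore rules out open trap gates in the folds. Then $x\le x_0+o(1)$, and F1 forces the bait to be open. This proves part 1.

If the bait is open in some fold, F1 gives $w\le r(1+\varepsilon)+o(1)$. Suppose a trap gate is closed in the full sample. By F2, only $o(n)$ ballast gates of yield 1 are open, so $x\le x_1+o(1)$. By F1, the yield of the closed gate is at most $r(1+\varepsilon)(x_1/x_0)^{\tau-1}+o(1)$. This contradicts E2 and proves part 2. ∎

### C. Proof of Theorem 2

Fix $w_1<w_2<w_3$ such that $I=[w_1,w_3]$ is as in Lemma 5.

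*There is a candidate in $I$.* For a capped rule, this follows from the choice of $L$. For a path rule, Lemma 5 shows that the full-sample tree has all trap gates open throughout $I$. Thus $x\ge\eta-o(1)$, and $\sigma(x)$ lies in a fixed compact subset of $(0,\infty)$.

If the same tree were selected at $w_1$ and $w_2$, its two slopes would differ by the factor $w_2/w_1$. For large $j$, some marker has yield close to their average. By F1 it would be open at $w_1$ and closed at $w_2$, a contradiction. The same applies to $w_2$ and $w_3$. The interval of the family containing $w_2$ therefore lies in $I$, and it contains a candidate.

*The selected weight opens the bait.* Let $w\in I$. By Lemma 5, E1, E2 and F3, each fold tree is optimal on the trap, the bait, all earlier atoms and the leftover atom. The ballast contributes no excess risk. Only the markers and later pairs remain, so $\bar{\mathcal E}=o(n^{-1/4})$ on $I$.

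Lemma 1 now gives $\bar{\mathcal E}(\hat\alpha)=o_P(n^{-1/4})$. A tree with the bait closed has excess risk at least $n^{-1/4}$. With probability tending to one, the bait is therefore open in the fold trees at $\hat\alpha$.

*The refit overfits the trap.* By Lemma 5, $S(\hat\alpha)$ has all trap gates open. Then $x\ge\eta-o(1)$, and F1 gives $\sigma(x)\le r+o(1)$. By F3 the tree fits every sample point in the trap. Each node counted in E4 is therefore a leaf labeled $-1$. These nodes have total mass at least $h/50$, and $\mu=1/2$ on them. Hence $\mathcal E(S(\hat\alpha))\ge h/100$. ∎

## VI. Conclusion

For two classes, a fixed initial tree and a fixed number of folds, the cross-validated pruning rule of CART is consistent whenever the distribution is nonparametric or the optimal classifier is unique. A capped version is consistent for every distribution. Neither statement holds for any other penalty $\alpha k^\tau/m^\gamma$ with $\tau>0$ and $\gamma\ge0$. Even adding $\alpha k$ to the number of errors, in place of the error rate, destroys them, since that is the case $\tau=\gamma=1$.

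This gives the additive penalty a statistical justification of the kind asked for in [5]. Square root penalties remain appropriate when a risk bound prescribes the weight. When the weight is learned on subsamples, it matters that a branch faces the same price in the folds as in the full sample.

Our results give no rate of convergence, and they do not cover leave-one-out cross-validation or trees regrown within each fold. The counterexamples use singular distributions with a region of pure noise. It would be useful to know which regularity conditions restore consistency for nonadditive penalties.
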